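# Hit-and-Run from a Corner of a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that no affine rounding makes hit-and-run leave every corner in less than cubic time. Every $n$-dimensional simplex with inradius $r$ has a point at distance at least $d$ from the boundary from which the walk needs $\Omega(n^3\ln(r/d))$ steps to mix, provided that $n$ is large and $c\ln n\le\ln(r/d)\le n^2$ for a suitable constant $c$. This matches the best known upper bound for convex bodies in isotropic position. If the simplex is regular and, in addition, $\ln(r/d)/\ln n\to\infty$, then the walk from the worst such point has a cutoff at $n^3\ln(r/d)/\pi$ steps.

## 1 Introduction

Suppose that we are given a point of a convex body $K\subseteq\mathbb R^n$ and want a sample from the uniform distribution $\pi_K$. The *hit-and-run* walk of Smith [14] repeats the following step:

- Draw a line through the current point, in a uniformly random direction.
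- Replace the point by a uniformly random point of $K$ on this line.

Lovász and Vempala [11] proved that this walk can be started anywhere. If $K$ has inradius $r$ and circumradius $R$, and the start is at distance $d$ from the boundary, then $O(n^3(R/r)^2\ln(R/d))$ steps are enough. The ratio $R/r$ is dealt with by *rounding*, that is, by applying an affine map to $K$ before the walk begins. In isotropic position their bound becomes $O(n^4\ln^3(n/d))$.

This has since been improved. Let $\tau_K(d,\varepsilon)$ be the least number of steps that brings the walk within total variation distance $\varepsilon$ of $\pi_K$ from every point at distance at least $d$ from the boundary. Chen and Eldan [3] and Zhang [16] obtained nearly quadratic bounds from a warm start, and Kook and Vempala [8] bounded the spectral gap in terms of the Poincaré constant. With the recent proof of the KLS conjecture (see [2]), the last result gives

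$$\tau_K(d,\varepsilon)=O\Big(n^3\ln\frac{nr}{d\varepsilon}\Big)\qquad\text{for isotropic }K.\tag{1}$$

We recall the deduction in Section 4. From a warm start, $O(n^2)$ steps suffice.

Could a better rounding remove the extra factor of $n$? Isotropic position is designed for the bulk of the body, and corners respond to affine maps quite differently. For instance, any one corner of a simplex can be made right-angled. Earlier lower bounds do not answer the question. The cylinder of Lovász [10] needs $\Omega(n^2R^2/r^2)$ steps, but rounding shortens it. Lee and Vempala [9] constructed cones on which the ball walk needs a nearly cubic number of proper steps, but in isotropic position only. Gryazina and Polyak [4] used the simplex in numerical tests, on the grounds that affine maps cannot improve its shape.

We prove that the answer is no. Every affine image of a simplex is a simplex, so it is enough to show that all simplices are slow. We write $\sigma^m$ for the distribution after $m$ steps from a starting distribution $\sigma$.

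**Theorem 1.1** *There is an absolute constant $c_0$ with the following property. Let $K$ be any simplex in $\mathbb R^n$, $n\ge2$, with inradius $r$. Let $0<d<r$, and suppose that $L=\ln(r/d)\le n^2$. Then there is a distribution $\sigma$ on the points of $K$ at distance at least $d$ from the boundary such that for all $m$,*

$$d_{tv}(\sigma^m,\pi_K)\ \ge\ 1-\frac{\pi m}{n^3L}-c_0\Big(\frac1{(\ln n)^{1/3}}+\frac{\ln n}{L}\Big).$$

By convexity, for each $m$ the same bound holds for some single starting point. Together with (1), this determines how much rounding can achieve. Let $r(K)$ denote the inradius of $K$.

**Corollary 1.2** *There is an absolute constant $c_1$ such that for $n\ge c_1$ and $c_1\ln n\le L\le n^2$,*

$$\sup_K\ \inf_T\ \tau_{TK}\big(e^{-L}r(TK),\,1/4\big)=\Theta(n^3L),$$

*where $K$ ranges over convex bodies in $\mathbb R^n$ and $T$ over invertible affine maps.*

Thus in this range the power $n^4$ in [11] can be lowered to $n^3$ and no further, and one logarithm of $1/d$ must remain. The map $T$ may depend on $K$ and $L$ in any way, but it is chosen before the starting point.

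The coefficient $\pi$ in Theorem 1.1 cannot be decreased. In fact, for the regular simplex we can find the mixing time asymptotically.

**Theorem 1.3** *Let $K$ be the regular simplex in $\mathbb R^n$ with inradius $r$. Let $n\to\infty$, and suppose that $L=\ln(r/d)$ satisfies $L/\ln n\to\infty$ and $L\le n^2$. Then for every fixed $0<\varepsilon<1$,*

$$\tau_K(d,\varepsilon)=(1+o(1))\,\frac{n^3}{\pi}\ln\frac rd .$$

*The upper bound holds without the condition $L\le n^2$.*

The condition $L\le n^2$ comes from our proof. Some upper limit on $L$ is necessary, since hit-and-run in a fixed body is uniformly ergodic [14]. Rounding amounts to drawing the directions from a fixed centered Gaussian distribution, and we make no claim about other choices of direction. Indeed, the walk that moves parallel to the edges of a simplex mixes in $O(n\ln n)$ steps [13].

### 1.1 Overview of the proofs

Near a vertex, the simplex is a cone. A step that subtends a small angle $\varphi$ at the vertex increases the logarithm of the distance to the vertex by about $\varphi^2/2$ on average. So we look for a vertex at which the typical angle is $O(n^{-3/2})$.

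In Section 2 we find this vertex by considering all vertices together, using the matrix-tree theorem. In Section 3 we bound the angle of a step from a uniformly random ray of the cone. The walk itself is very far from uniform, but its radial projection is close to a walk on the sphere that keeps the uniform distribution. The two kernels agree to second order, and we show in Section 4 that they cannot be told apart for $n^5$ steps.

The upper bound (Section 5) must deal with all starting points, including those near faces of any dimension. We show that in any distribution that leaves the boundary slowly, the distances to the nearest facets look like a Poisson process. The escape rate can then be computed.

Throughout, $n$ is sufficiently large and $\delta=(\ln n)^{-1/3}$. We write $t^-=\max\{-t,0\}$. For vectors, this operation and all inequalities are coordinatewise.

## 2 A narrow corner in every simplex

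Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For a convex cone $C$ with apex $0$ and nonempty interior, let $\omega=\gamma(C)$ be its solid angle. Let $X$ have distribution $\gamma$ conditioned on $C$, and let $z=\mathsf E X$. The direction of $X$ is uniform in $C$, and its length is distributed as that of a standard Gaussian vector. Hence $|z|^2\le n$, and the differential entropy of $X$ is

$$h(X)=\ln\omega+\frac n2\ln(2\pi e).$$

Karasev, Kynčl, Paták, Patáková and Tancer [7] showed that every simplex has a solid angle of at most $n^{-(1/2-o(1))n}$. We need a more precise bound that also involves $z$.

**Lemma 2.1** *Every simplex in $\mathbb R^n$ has a vertex whose cone satisfies*

$$\omega\le n^{1-n}\Big(\frac e{2\pi}\Big)^{n/2}|z|^n .$$

**Proof.** Let $v_0,\dots,v_n$ be the vertices and let $V=n!\,\mathrm{vol}(K)$. Define $\omega_i,X_i,z_i$ as above for the cone spanned by the vectors $v_j-v_i$, $j\ne i$. These vectors form a basis with determinant $\pm V$. In this basis $X_i$ has nonnegative coordinates, with means $M_{ij}>0$, say. A nonnegative variable with mean $M$ has entropy at most $1+\ln M$. So $h(X_i)\le\ln V+\sum_{j\ne i}(1+\ln M_{ij})$, which means that

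$$\omega_i\le\Big(\frac e{2\pi}\Big)^{n/2}V\prod_{j\ne i}M_{ij}.\tag{2}$$

Fix $k$, and express the vectors $z_i=\sum_{j\ne i}M_{ij}(v_j-v_i)$, $i\neq k$, in the basis $v_j-v_k$, $j\ne k$. Up to sign, the resulting matrix is the Laplacian of the weights $M_{ij}$ with row and column $k$ deleted. By the directed matrix-tree theorem [15], the determinant of this reduced Laplacian is a sum over the spanning trees $F$ on $\{0,\dots,n\}$, oriented toward $k$. Hadamard's inequality gives

$$\prod_{i\ne k}|z_i|\ \ge\ V\sum_F\prod_{(i,j)\in F}M_{ij}\ \ge\ V(n+1)^{n-1}\prod_{i\ne j}M_{ij}^{\,w_k(i,j)} .$$

Here $w_k(i,j)$ is the fraction of the $(n+1)^{n-1}$ trees that use the arc $(i,j)$, and the second step is the inequality of arithmetic and geometric means.

By symmetry, $\sum_kw_k(i,j)$ is the same for all $n(n+1)$ arcs. Each tree has $n$ arcs, so this sum is $1$. Multiplying over $k$ and using (2), we get

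$$\prod_{i=0}^n\frac{\omega_i}{|z_i|^n}\le\Big((n+1)^{1-n}\Big(\frac e{2\pi}\Big)^{n/2}\Big)^{n+1}.$$

The smallest factor on the left gives the required vertex. $\square$

From now on, until the end of Section 4, this vertex is the origin and $C$ is its cone. The next lemma provides a convenient scaling of the facet normals.

**Lemma 2.2** *There is a nonsingular matrix $A$ such that $C=\{x:Ax\ge0\}$ and for all $s,w\in\mathbb R^n$,*

$$\gamma\{x:Ax\ge s\}\le\omega\exp\Big(-\sum_js_j\Big),\qquad\sum_j(Aw)_j=z\cdot w.\tag{3}$$

**Proof.** Start with any nonsingular $A$ that describes $C$. The function $s\mapsto\ln\gamma\{Ax\ge s\}$ is smooth and has negative partial derivatives. It is concave by Prékopa's theorem [12]. Rescale the rows of $A$ so that all its partial derivatives at $0$ equal $-1$. Then concavity gives the inequality. For the identity, differentiate

$$\gamma\{Ax\ge Aw\}=\gamma(C+w)=\omega\,\mathsf E\,e^{-w\cdot X-|w|^2/2}\tag{4}$$

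at $w=0$. $\square$

Define $\lambda(\theta)=\|(A\theta)^-\|_1$. As we will see, this is the rate at which the point $X$ runs into the boundary when it moves with velocity $\theta$.

**Theorem 2.3** *If $\theta$ is a standard Gaussian vector, then with probability at least $1-n^{-10}$,*

$$\lambda(\theta)\ge(1-O(\delta))\frac{n^{3/2}}{\sqrt{2\pi}}.$$

**Proof.** By (3), $2\lambda(\theta)=\|A\theta\|_1-z\cdot\theta$. Also, $|z\cdot\theta|\le n$ except with probability $2e^{-n/2}$. So it suffices to show that, except with probability $n^{-19}$,

$$\|A\theta\|_1\ge(1-O(\delta))\sqrt{2/\pi}\;n^{3/2}.\tag{5}$$

Write the singular values of $A$ as $\sqrt n\,y_1,\dots,\sqrt n\,y_n$. If some $y_i>n^{20}$, then the corresponding component of $A\theta$ exceeds $n^{3/2}$ in absolute value except with probability $n^{-19}$, and (5) follows. So assume that all $y_i\le n^{20}$.

Let $k$ be the number of singular values below $n^{1/4}$. Let $\tilde A$ be obtained from $A$ by raising these to $n^{1/4}$, keeping the singular vectors. We first bound its determinant.

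Let $\zeta$ have independent exponential coordinates with mean $1$. Apply (3) to $s-\delta\zeta$ and take expectations:

$$\int\exp\Big(-\frac1\delta\|(Ax-s)^-\|_1\Big)d\gamma(x)\le\omega\,e^{-\sum s_j}(1-\delta)^{-n}.$$

By Jensen's inequality, $\ln\int g\ge h(Y)+\mathsf E\ln g(Y)$ for a positive function $g$ and a random vector $Y$ with finite entropy. Therefore

$$\ln\omega-\sum_js_j+2\delta n\ \ge\ h(Y)-\frac12\mathsf E|Y|^2-\frac n2\ln(2\pi)-\frac1\delta\,\mathsf E\|(AY-s)^-\|_1 .$$

Choose $Y=z+\tilde A^{-1}(\zeta-\mathbf 1)$ and $s=Az-\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then

$$h(Y)=n-\ln|\det\tilde A|,\qquad\mathsf E|Y|^2\le|z|^2+\sqrt n,\qquad\sum_js_j=|z|^2-n.$$

Moreover, $AY-s=\zeta-(I-A\tilde A^{-1})(\zeta-\mathbf 1)$. Here $\zeta\ge0$, and $I-A\tilde A^{-1}$ has Frobenius norm at most $\sqrt k$. So $\mathsf E\|(AY-s)^-\|_1\le\sqrt{nk}$. Substituting,

$$\ln|\det\tilde A|\ge-\ln\omega+\frac{|z|^2}2-\frac n2\ln(2\pi)-\frac{\sqrt{nk}}\delta-O(\delta n).$$

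By Lemma 2.1 and the inequality $|z|^2-n\ge n\ln(|z|^2/n)$, the first three terms add up to at least $\frac n2\ln n-\ln n$. Hence

$$\sum_i\ln\max\{y_i,n^{-1/4}\}\ge-\frac{\sqrt{nk}}\delta-O(\delta n).\tag{6}$$

Let $y_i'=\min\{y_i,21\ln n\}$. Since $y_i\le n^{20}$, the $i$-th term in (6) is at most $y_i'-1$ when $y_i\ge n^{-1/4}$. Each of the other $k$ terms is at most $y_i'-1-\frac18\ln n$. Thus

$$\sum_iy_i'\ \ge\ n+\frac{k\ln n}8-\frac{\sqrt{nk}}\delta-O(\delta n)\ \ge\ n-\frac{2n}{\delta^2\ln n}-O(\delta n)=(1-O(\delta))n .$$

Let $A'$ have the singular vectors of $A$ and the singular values $\sqrt n\,y_i'$. Then $A\theta$ is distributed as $A'\theta$ plus an independent vector. By Anderson's inequality [1], translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. So it is enough to prove (5) for $A'$.

The sum of the lengths of the rows of a matrix is at least the sum of its singular values, and so

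$$\mathsf E\|A'\theta\|_1\ge\sqrt{2/\pi}\,\sqrt n\sum_iy_i'\ge(1-O(\delta))\sqrt{2/\pi}\;n^{3/2}.$$

The function $\theta\mapsto\|A'\theta\|_1$ has Lipschitz constant at most $21n\ln n$. By Gaussian concentration, it falls $\delta n^{3/2}$ below its mean with probability at most $\exp(-\delta^2n/(882\ln^2n))\le n^{-19}$. $\square$

## 3 The angle of a step

Let $\Sigma$ be the intersection of $C$ with the unit sphere. Let $\xi\in\Sigma$, and let $u$ be a unit vector orthogonal to $\xi$. The great circle $\xi\cos\varphi+u\sin\varphi$ meets $\Sigma$ in an arc $-\alpha_-\le\varphi\le\alpha_+$ of length less than $\pi$. Put

$$\beta=60\,n^{-3/2}\ln n.$$

**Lemma 3.1** *If $\xi$ is uniform in $\Sigma$ and $u$ is a uniform unit vector orthogonal to $\xi$, then*

$$\mathsf P(\alpha_+>\beta)=O(n^{-10}),\qquad\mathsf E\,\alpha_+^2\le(1+O(\delta))\frac{4\pi}{n^3}.$$

*The same holds for $\alpha_-$.*

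**Proof.** Let $\theta$ be a standard Gaussian vector independent of $X$. We may take $\xi=X/|X|$, with $u$ the normalized component of $\theta$ orthogonal to $\xi$. Let $t^*=\sup\{t:X+t\theta\in C\}$. By (3), for $t\ge0$,

$$\mathsf P(t^*\ge t\mid\theta)=\frac1\omega\,\gamma\{x:Ax\ge t(A\theta)^-\}\le e^{-t\lambda(\theta)}.$$

So for every $\theta$ that satisfies the bound of Theorem 2.3,

$$\mathsf E\big((t^*)^2\mid\theta\big)\le(1+O(\delta))\frac{4\pi}{n^3},\qquad\mathsf P(t^*>\beta/2\mid\theta)\le n^{-10}.$$

Outside an event of probability $O(n^{-10})$, the vector $\theta$ satisfies that bound, $t^*\le\beta/2$, and $|\theta|\le(1+\delta)|X|$. In this case $\alpha_+$, which is the angle between $X$ and $X+t^*\theta$, is acute and has $\sin\alpha_+\le t^*|\theta|/|X|$. Hence $\alpha_+\le(1+2\delta)t^*\le\beta$. On the exceptional event we use $\alpha_+\le\pi$. Replacing $u$ by $-u$ exchanges $\alpha_+$ and $\alpha_-$. $\square$

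The *spherical walk* is hit-and-run along great circles of $\Sigma$. From $\xi$ it chooses a uniform $u$, then a uniform $\varphi\in[-\alpha_-,\alpha_+]$, and moves to $\xi\cos\varphi+u\sin\varphi$.

If $\xi$ is uniform in $\Sigma$, then given the oriented great circle, $\xi$ is uniform on its arc. The step replaces $\xi$ by an independent uniform point of this arc. So the uniform distribution is stationary. Also, if $\alpha$ is the length of the arc, then $\mathsf E\varphi^2=\mathsf E\alpha^2/6=\mathsf E\alpha_+^2/2$.

Let $\varphi_1,\varphi_2,\dots$ be the angles of the steps of the stationary spherical walk, and define

$$\Gamma_m=\frac12\sum_{i=1}^m\varphi_i^2 .$$

By Lemma 3.1,

$$\mathsf E\,\Gamma_m\le(1+O(\delta))\frac{\pi m}{n^3}.\tag{7}$$

## 4 Proof of the lower bound

Let $D$ be the diameter of $K$, and put $\eta=\delta+(\ln n)/L$.

**Lemma 4.1** *There is an absolute constant $c$ with the following property. If $D\le n^{20}r$ and $0<L=\ln(r/d)\le n^2$, then some distribution $\sigma$ on the points at distance at least $d$ from the boundary satisfies, for all $m\le n^3L$,*

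$$d_{tv}(\sigma^m,\pi_K)\ge\mathsf P\big(\Gamma_m\le(1-c\eta)L\big)-c\eta .$$

**Proof.** We may assume that $c\eta<1$, so that $n$ and $L/\ln n$ are large. The implied constants below do not depend on $c$. Note that $m\le n^5$.

Consider a step of hit-and-run in the cone $C$ from the point $\rho\xi$, where $\xi\in\Sigma$. Its line can be written as $\rho(\xi+t(u+s\xi))$, $t\in\mathbb R$. Here $u$ is a uniform unit vector orthogonal to $\xi$. The slope $s$ is independent of $u$, and is distributed as a standard normal variable divided by the length of an independent Gaussian vector in $\mathbb R^{n-1}$. So $s$ is symmetric, $\mathsf Es^2=1/(n-3)$, and $\mathsf P(|s|>1)=e^{-\Omega(n)}$.

Call the step *ordinary* if $|s|\le1$ and $\alpha_+,\alpha_-\le\beta$. In an ordinary step, the point of the chord at angle $\varphi\in[-\alpha_-,\alpha_+]$ has length $\rho'$ and parameter $t$ satisfying

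$$\frac{\rho'}\rho=\frac1{\cos\varphi-s\sin\varphi},\qquad\frac{dt}{d\varphi}=\frac1{(\cos\varphi-s\sin\varphi)^2}.\tag{8}$$

We modify the other steps as follows. If $|s|>1$, replace $s$ by $0$. If $\alpha_+$ or $\alpha_-$ exceeds $\beta$, move $\xi$ as the spherical walk would, and keep $\rho$. Start this modified walk with $\xi$ uniform in $\Sigma$ and with radius $\rho_0=n^{22}d$.

*The angles.* Suppose that $\alpha_+,\alpha_-\le\beta$, and let $\bar\varphi$ be the midpoint of the arc. By (8), the density of $\varphi$ given $\xi,u,s$, relative to the uniform distribution on the arc, is

$$1+2s(\varphi-\bar\varphi)+O(\beta^2).\tag{9}$$

Averaging over the symmetric variable $s$, the relative density given only $\xi,u$ is $q=1+O(\beta^2)$. On longer arcs, $q=1$.

The first $m$ triples $(\xi,u,\varphi)$ of the modified walk thus have density $q_1\cdots q_m$ relative to those of the spherical walk. Under the spherical walk, each factor has conditional mean $1$ and conditional variance $O(\beta^4)$ given the past. Hence

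$$\mathsf E(q_1\cdots q_m-1)^2\le(1+O(\beta^4))^m-1=O\Big(\frac{\ln^4n}n\Big).$$

So the two sequences are within total variation distance $O(\delta)$. By Lemma 3.1 and a union bound, the first $m$ steps are all ordinary with probability $1-O(\delta)$.

*The radius.* Again suppose that $\alpha_+,\alpha_-\le\beta$. By (8), the increment $\Delta$ of $\ln\rho$ is

$$\Delta=s\varphi+\tfrac12(1+s^2)\varphi^2+O(\beta^3).$$

By (9) and Bayes' rule, given $\xi,u,\varphi$, the slope $s$ has mean $O(\beta/n+\beta^2)$ and second moment $O(1/n)$. Since $\beta\le1/n$,

$$\mathsf E(\Delta\mid\xi,u,\varphi)=\frac{\varphi^2}2+O\Big(\frac{\beta^2}n\Big),\qquad\mathsf E(\Delta^2\mid\xi,u,\varphi)=O\Big(\frac{\beta^2}n\Big).$$

On longer arcs, $\Delta=0$. We have $m\beta^2/n=O(Ln^{-1}\ln^2n)$. Apply Doob's maximal inequality to the martingale with increments $\Delta-\mathsf E(\Delta\mid\xi,u,\varphi)$. It shows that with probability $1-O(\delta)$,

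$$\max_{i\le m}\ln\frac{\rho_i}{\rho_0}\le\frac12\sum_{i=1}^m\varphi_i^2+O(\delta L).$$

Now $\ln(r/2\rho_0)=L-O(\ln n)$. So if $c$ is large enough, then with probability at least

$$\mathsf P\big(\Gamma_m\le(1-c\eta)L\big)-O(\delta),$$

the first $m$ steps are ordinary and the modified walk stays within distance $r/2$ of the origin.

Every height of $K$ is at least $2r$, so $K$ and $C$ agree within distance $2r$ of the origin. On the event just described, all the chords lie within distance $r$ of the origin. Hence on this event the modified walk coincides with hit-and-run in $K$. On the other hand, a ball of radius $r/2$ has $\pi_K$-measure at most $2^{-n}$.

*The start.* Let $w$ be the center of the inscribed ball divided by $nD$. Then $|w|\le1/n$, and the points of $C+w$ are at distance at least $r/(nD)\ge n^{-21}$ from $\partial C$. By (4) and Jensen's inequality, $X\in C+w$ with probability $1-O(n^{-1/2})$. Also, $|X|\le n$ with probability at least $1-1/n$.

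So with probability $1-O(n^{-1/2})$, the point $\rho_0\xi$ is at distance at least $d$ from $\partial C$. Its distance from the remaining facet is at least $2r-\rho_0\ge d$. Let $\sigma$ be the distribution of $\rho_0\xi$ conditioned on this event. The conditioning changes all probabilities by $O(n^{-1/2})$. $\square$

**Proof of Theorem 1.1.** We may assume that $m\le n^3L\le n^5$ and that $\eta$ is small, since otherwise the bound is trivial. If $D\le n^{20}r$, the theorem follows from Lemma 4.1, (7) and Markov's inequality.

Suppose that $D>n^{20}r$, and start at the center of the inscribed ball. The heights $h_i$ of $K$ satisfy $\sum_ir/h_i=1$, so $K$ has width at most $2nr$ in some direction. A random unit vector has a component of size less than $n^{-7}$ in this direction with probability $O(n^{-6})$. So with probability $1-O(1/n)$, each of the first $n^5$ steps has length at most $2n^8r$, and the walk stays within $2n^{13}r$ of its start.

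A section of $K$ orthogonal to a diameter has area at most $n\,\mathrm{vol}(K)/D$, as we see by joining it to the two ends of the diameter. Hence a ball of radius $2n^{13}r$ has $\pi_K$-measure at most $4n^{-6}$, and $d_{tv}(\sigma^m,\pi_K)\ge1-O(1/n)$. $\square$

To complete the proof of Corollary 1.2, we recall how (1) is obtained. In any convex body, a step from $x$ has density

$$\frac{2}{n\,\mathrm{vol}(B)\,\ell(x,y)\,|y-x|^{n-1}}$$

at $y$, where $B$ is the unit ball and $\ell(x,y)$ is the length of the chord through $x$ and $y$ [10, 11]. If $x$ is at distance at least $d$ from the boundary, then $\ell\ge2d$, and the step is shorter than $\varepsilon d$ with probability at most $\varepsilon$. So after discarding mass at most $\varepsilon$, the distribution after one step has density at most

$$M=\Big(\frac D{\varepsilon d}\Big)^n\tag{10}$$

with respect to $\pi_K$.

An isotropic body has $r\ge1$ and $D\le2(n+1)$ [6]. The transition operator of hit-and-run is positive semidefinite. By [8, Theorem 1.1], in a body containing a unit ball its spectral gap is $\Omega(1/(n^2C_P))$, where $C_P$ is the Poincaré constant of $\pi_K$. By [2, Theorem 1.1], $C_P=O(1)$ for isotropic bodies. So $O(n^2\ln(M/\varepsilon))$ further steps reduce the distance to $2\varepsilon$. This gives (1), and with it the upper bound in Corollary 1.2.

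For the lower bound, take $K$ to be a simplex and choose $c_1$ so that the last term in Theorem 1.1 is at most $1/4$. Then every affine image of $K$ needs at least $n^3L/(2\pi)$ steps.

## 5 The regular simplex

Put $N=n+1$ and $K=\{x\in\mathbb R^N:x\ge0,\ \sum x_i=1\}$. The distance of $x$ from the boundary is $Nr\min_ix_i$. The direction $\theta$ of a step is now a standard Gaussian vector in the hyperplane $\sum\theta_i=0$, so its covariance matrix is $I-\mathbf 1\mathbf 1^T/N$.

Integrals and norms of functions refer to $\pi_K$. Averaging over the chords parallel to $\theta$ is an orthogonal projection $P_\theta$ in $L^2$. The transition operator is $P=\mathsf EP_\theta$, and its Dirichlet form is

$$\mathcal E(f)=\langle f,f-Pf\rangle=\mathsf E\|f-P_\theta f\|_2^2 .$$

Let $S=\{x\in K:\min_ix_i\le n^{-3}\}$, and let $\Lambda$ be the infimum of $\mathcal E(f)$ over the functions with $\|f\|_2=1$ that vanish outside $S$. The main estimate of this section is the following.

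**Theorem 5.1** *As $n\to\infty$, we have $\Lambda\ge(1-o(1))\,\pi/(4n^2)$.*

Suppose that this fails. Then along a sequence of dimensions there are such functions $f$ for which $n^2\mathcal E(f)$ converges to a limit less than $\pi/4$. In Sections 5.1–5.3, $x$ is a random point with density $f^2$, independent of $\theta$, and $\mathsf E$ averages over both.

### 5.1 Certificates

Kook and Vempala [8] bound the spectral gap by testing against functions with mean zero on every chord. We use their idea, but test $f^2$ rather than $f$.

**Lemma 5.2** *For each $\theta$, let $U_\theta$ be a Lipschitz function on $K$ that vanishes on the boundary and depends measurably on $\theta$. Let $G=\partial_\theta U_\theta(x)$ be its derivative along $\theta$. If $|G|=O(\|\theta\|_\infty^2)$ almost everywhere on $K$, then*

$$|\mathsf EG|\le2\sqrt{\mathcal E(f)\,\mathsf EG^2}+o(1/n).$$

**Proof.** The function $G$ integrates to zero on each chord parallel to $\theta$, so $\int(P_\theta f)^2G=0$. Hence

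$$\int f^2G=2\int f\,(f-P_\theta f)\,G-\int(f-P_\theta f)^2G .$$

Average over $\theta$, and apply the Cauchy–Schwarz inequality to the first term. In the second, separate the cases $\|\theta\|_\infty^2\le100\ln n$ and $\|\theta\|_\infty^2>100\ln n$. They contribute $O(\mathcal E(f)\ln n)$ and $O(n^{-10})$ respectively. $\square$

### 5.2 The nearest facets

Fix an integer $k$. Let $i_1<\dots<i_k$ be the indices of the $k$ smallest coordinates of $x$, and let $i_0$ be the index of the next smallest. Put

$$y=x_{i_0},\qquad Z=\frac1y(x_{i_1},\dots,x_{i_k})\in Q=[0,1]^k .$$

The possible choices of these indices divide $K$ into closed convex *cells*. The next lemma plays the role of the one-block estimate in the theory of hydrodynamic limits [5].

**Lemma 5.3** *As $n\to\infty$, $Z$ converges in distribution to the uniform distribution on $Q$, and $Ny\to0$ in probability.*

**Proof.** Let $\Phi:Q\to\mathbb R^k$ be a fixed Lipschitz map that vanishes on $\partial Q$, and define

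$$U_\theta(x)=y\sum_{j=1}^k\theta_{i_j}\Phi_j(Z),$$

with the value $0$ when $y=0$. On each cell this is Lipschitz in the maximum norm, with constant $O(\|\theta\|_\infty)$.

The definitions agree where two cells meet. Indeed, either the cells have the same indices $i_1,\dots,i_k$, or some $Z_j=1$ in each of them and both values are $0$. Also, $U_\theta$ vanishes on $\partial K$.

For fixed $x$, the derivative $G$ is a quadratic form in $\theta_{i_0},\dots,\theta_{i_k}$ with bounded coefficients and with trace $\operatorname{div}\Phi(Z)$. So $\mathsf EG=\mathsf E\operatorname{div}\Phi(Z)+O(1/N)$ and $\mathsf EG^2=O(1)$. By Lemma 5.2,

$$\mathsf E\operatorname{div}\Phi(Z)\to0 .$$

Let $\mu$ be a weak limit point of the distributions of $Z$. Taking $\Phi$ smooth with support in the interior of $Q$, we see that on the interior $\mu$ is a constant multiple of Lebesgue measure.

Next take $\Phi=(\|w\|_\infty-1)w$, where $w=2Z-\mathbf 1$. Its divergence equals the continuous function $2((k+1)\|w\|_\infty-k)$ almost everywhere. This function has Lebesgue integral $0$ and equals $2$ on $\partial Q$. So $\mu(\partial Q)=0$, and $\mu$ is uniform.

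Finally, $x\in S$ gives $y\le n^{-3}/\min_jZ_j$, and so $Ny\to0$ in probability. $\square$

### 5.3 The escape rate

**Proof of Theorem 5.1.** The certificate is built from a truncation of the product of the distances to the two ends of the chord.

Fix $b>1$ and $k>b^2$, and let $w(t)=\min\{b,\max\{1/b,t\}\}$. For points $\zeta_j\ge0$ carrying real marks $g_j$, define

$$T_+=\min\Big\{b,\ \min_j\frac{\zeta_j}{w(-g_j)}\Big\},\qquad T_-=\min\Big\{b,\ \min_j\frac{\zeta_j}{w(g_j)}\Big\},\qquad\psi=T_+T_- .$$

The function $\psi$ is Lipschitz in $\zeta$, uniformly in the marks, and $\psi\le b^2\min_j\zeta_j$. Points with $\zeta_j\ge b^2$ have no effect on it.

Now let $\zeta=kZ$, and let $g_j=\theta_{i_j}$ for $0\le j\le k$. With $\psi$ evaluated at the marked points $(\zeta_j,g_j)$, $1\le j\le k$, define

$$\Psi_\theta(x)=\frac yk\,\psi,\qquad U_\theta(x)=-(\theta\cdot x)\,\Psi_\theta(x).$$

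The function $\Psi_\theta$ is continuous across cells, because points enter and leave the list only at $\zeta_j=k>b^2$. It is $O(1)$-Lipschitz in the maximum norm, and $0\le\Psi_\theta\le b^2\min_ix_i\le b^2/N$. Differentiating,

$$G=-(\theta\cdot x)H-|\theta|^2\Psi_\theta,\qquad H=\partial_\theta\Psi_\theta=W+\frac{g_0}kW_0,$$

where

$$W=\sum_{j=1}^kg_j\frac{\partial\psi}{\partial\zeta_j},\qquad W_0=\psi-\sum_{j=1}^k\zeta_j\frac{\partial\psi}{\partial\zeta_j}.$$

The last sum is $0$, $\psi$ or $2\psi$, so $|W_0|\le b^2$. Since $|\theta\cdot x|\le\|\theta\|_\infty$ and $|\theta|^2\le N\|\theta\|_\infty^2$, Lemma 5.2 applies. We take three limits in turn.

*First let $n\to\infty$.* Since $x\in S$, the term $|\theta|^2\Psi_\theta$ has root mean square $O(n^{-2})$ and can be ignored.

Given $x$, the vector $g=(g_0,\dots,g_k)$ is Gaussian. Its covariance matrix does not depend on $x$ and tends to the identity. The variable $\theta\cdot x$ has variance at most $1$, and its covariance with $g_j$ is $x_{i_j}-1/N$. Therefore

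$$\theta\cdot x=-\frac1N\sum_{j=0}^k\kappa_jg_j+g',$$

where, given $x$, the variable $g'$ is centered, independent of $g$, and has variance at most $1$. The coefficients $\kappa_j$ depend only on $x$. They are bounded, because $y\le1/(N-k)$, and they tend to $1$ in probability by Lemma 5.3.

The variable $H$ is a fixed function of $(\zeta,g)$, continuous almost everywhere and bounded by $O(|g|)$. By Lemma 5.3,

$$\lim N\,\mathsf EG=\mathsf E_k\Big(H\sum_{j=0}^kg_j\Big),\qquad\limsup\mathsf EG^2\le\mathsf E_kH^2 .$$

Under $\mathsf E_k$, the $\zeta_j$ are uniform in $[0,k]$, the $g_j$ are standard normal, and all are independent.

Let $\psi^{(j)}$ be $\psi$ with the $j$-th point removed. As a function of $\zeta_j$, $\psi$ equals $0$ at $0$ and equals $\psi^{(j)}$ at $k$. So the average of $\partial\psi/\partial\zeta_j$ over $\zeta_j$ is $\psi^{(j)}/k$. Moreover, $\psi^{(j)}$ does not depend on $g_j$, and $W,W_0$ do not depend on $g_0$. It follows that

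$$\mathsf E_k\Big(H\sum_{j=0}^kg_j\Big)=\mathsf E_k\psi^{(1)}+\frac{\mathsf E_kW_0}k,\qquad\mathsf E_kH^2=\mathsf E_kW^2+\frac{\mathsf E_kW_0^2}{k^2}.$$

Lemma 5.2 now gives

$$\lim4n^2\mathcal E(f)\ge\frac{\big(\mathsf E_k\psi^{(1)}+\mathsf E_kW_0/k\big)^2}{\mathsf E_kW^2+\mathsf E_kW_0^2/k^2}.\tag{11}$$

For the remaining limits we need a bound on $W$. If $T_+<b$ and its minimum is attained at $j$, then differentiating $T_+$ contributes $T_-g_j/w(-g_j)$ to $W$. We have $T_-\le\zeta_j/w(g_j)=T_+w(-g_j)/w(g_j)$. So this contribution has absolute value at most $(T_++T_-)|g_j|/w(|g_j|)$. The contribution of $T_-$ is bounded in the same way. If $g^*$ is the largest absolute value of a mark of a point in $[0,b^2]$ (or $0$ if there is none), then

$$|W|\le2(T_++T_-)(1+g^*/b),\qquad\mathsf E_k(g^*)^8=O(b^2).\tag{12}$$

*Next let $k\to\infty$.* The marked points in $[0,b^2]$ converge in total variation to a Poisson process of rate $1$ with independent standard normal marks. By (12), $W^2$ is uniformly integrable. So the right side of (11) tends to $(\mathsf E\psi)^2/\mathsf EW^2$, computed for this marked Poisson process on $[0,\infty)$.

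*Finally let $b\to\infty$.* Define

$$t_+=\min_{g_j<0}\frac{\zeta_j}{|g_j|},\qquad t_-=\min_{g_j>0}\frac{\zeta_j}{g_j}.$$

These depend on disjoint sets of marks, so they are independent. The number of points with $\zeta_j\le tg_j$ is Poisson with mean $t/\sqrt{2\pi}$. Hence $t_-$ is exponential with mean $\sqrt{2\pi}$, and so is $t_+$.

Almost surely, for all large $b$ the truncations affect neither minimum, and then $\psi=t_+t_-$ and $W=t_+-t_-$. The variable $T_-$ is at most the position of the first point with mark at least $1$, and similarly for $T_+$. The bounds (12) hold for the Poisson process as well, so $\psi$ and $W$ have fourth moments bounded uniformly in $b$. Consequently

$$\mathsf E\psi\to\mathsf E\,t_+t_-=2\pi,\qquad\mathsf EW^2\to\mathsf E(t_+-t_-)^2=4\pi .$$

We conclude that $\lim4n^2\mathcal E(f)\ge(2\pi)^2/(4\pi)=\pi$, contrary to the choice of $f$. $\square$

### 5.4 Mixing time

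**Proof of Theorem 1.3.** We begin with the upper bound. Start at any point at distance at least $d$ from the boundary. We have $D\le2nr$. Apply (10) with $\varepsilon=1/n$. After discarding mass $1/n$, the distribution after one step has density at most $M$, where $\ln M=(1+o(1))nL$. Let $f_0$ be the restriction of this density to $S$, and put

$$P_S=1_SP\,1_S,\qquad f_t=e^{-t(I-P_S)}f_0 .$$

Then $f_t$ is nonnegative and vanishes outside $S$. Its integral is the mass that remains in $S$ throughout a Poisson number of steps with mean $t$.

Following the $L^2$ norm would lose a factor of $2$, so we fix $1<p\le2$. The Stroock–Varopoulos inequality

$$(a-a')(a^{p-1}-a'^{\,p-1})\ge\frac{4(p-1)}{p^2}\big(a^{p/2}-a'^{\,p/2}\big)^2\qquad(a,a'\ge0)$$

follows by applying Cauchy–Schwarz to $\int_{a'}^at^{p/2-1}dt$. Together with reversibility, it gives

$$\frac d{dt}\|f_t\|_p^p=-p\,\langle f_t^{p-1},f_t-Pf_t\rangle\le-\frac{4(p-1)}p\,\mathcal E(f_t^{p/2})\le-\frac{4(p-1)}p\,\Lambda\,\|f_t\|_p^p .$$

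Since $\|f_0\|_p^p\le M^{p-1}$, we obtain

$$\|f_t\|_1\le\|f_t\|_p\le\big(Me^{-4\Lambda t/p}\big)^{1-1/p}.$$

By Theorem 5.1, this tends to $0$ for $t=p^2n^3L/\pi$. A Poisson variable with mean $t$ is at most $pt$ with probability at least $1-1/p$. Hence, with probability $1-o(1)$, the walk visits $K\setminus S$ within $1+p^3n^3L/\pi$ steps.

At that moment it is at distance at least $r/n^2$ from the boundary. The regular simplex is similar to an isotropic body. By (1) and the strong Markov property, $O(n^3\ln n)=o(n^3L)$ further steps reduce the total variation distance to $o(1)$. Since $p$ can be arbitrarily close to $1$, the upper bound follows.

For the lower bound, fix $0<a<1$ and let $m=\lfloor an^3L/\pi\rfloor$. We must show that the distance after $m$ steps tends to $1$. We use the fact that the spherical walk, and hence the distribution of $\Gamma_m$ for given $m$, does not depend on $d$.

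Fix $a'$ with $a/2<a'<a$, and apply Lemma 4.1 with $a'L$ in place of $L$. This is allowed, since $m\le n^3a'L$. By the upper bound just proved, the left side in that lemma tends to $0$. So $\Gamma_m\ge(a'-o(1))L$ with probability $1-o(1)$. This holds for all such $a'$, while $\mathsf E\Gamma_m\le(a+o(1))L$ by (7). As $\Gamma_m\ge0$, it follows that $\Gamma_m/L\to a$ in probability.

Now apply Lemma 4.1 with $L$ itself. Since $a<1$, it gives $d_{tv}(\sigma^m,\pi_K)\to1$. $\square$
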